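\documentclass[final,3p]{elsarticle}
\usepackage{parskip}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\biboptions{sort&compress}

\newcommand\R{\mathbb{R}}
\newcommand\Q{\mathbb{Q}}
\newcommand\Z{\mathbb{Z}}
\newcommand\CC{\mathbb{C}}
\newcommand\until{\mathbin{\mathcal{U}}}
\newcommand\always{\square}
\newcommand\eventually{\lozenge}
\DeclareMathOperator{\Cl}{cl}
\DeclareMathOperator{\Acc}{acc}
\DeclareMathOperator{\cross}{cross}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{LTL Synthesis of Polynomial Paths through Semi-Algebraic Regions\\ Is Decidable in the Plane and Undecidable in Space}
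\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines in which dimensions one can decide whether some polynomial path satisfies a linear temporal logic specification (LTL without `next') whose atomic propositions are polynomial inequalities. No dynamics are imposed, and the degree of the path is not bounded in advance. The problem is shown to be decidable in dimensions one and two, and undecidable in every higher dimension. The same threshold holds for splines with an unrestricted number of segments, whether or not their degree is fixed. A single polynomial path confined to one fixed convex cubic surface already encodes Hilbert's tenth problem. For splines, point-to-point reachability is undecidable in one fixed union of quadric patches. Both constructions force the path to slide along region boundaries. If the path may meet the zero sets of the defining polynomials only finitely often, which still permits contact with zero robustness, then synthesis is decidable in every dimension.
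\end{abstract}

\end{frontmatter}

\section{Introduction}
Path synthesis asks for a signal that satisfies a formal specification, or for a guarantee that none exists. Path checking only asks whether one given signal satisfies it. Selvaratnam, Cantoni, Davoren and Shames~\cite{source} treat exact path checking for polynomial splines, against Linear Temporal Logic (LTL) specifications over semi-algebraic regions. Their \textsc{PolyTrace} algorithm needs no robustness margin. It can therefore certify requirements that involve contact, such as a robot touching a drum without penetrating it. Their conclusion raises the corresponding synthesis problem. Here we show that exact synthesis is algorithmically solvable in the plane, where all the examples of \cite{source} lie, and unsolvable from dimension three onwards. This holds for single polynomials of unbounded degree, and for splines with an unbounded number of segments.

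Spline planners for temporal logic typically work with convex regions, and optimise over a family of curves whose degree, and often whose number of segments, is chosen beforehand~\cite{kurtz,williams}. Failure then leaves open whether a larger family would succeed. If arbitrary continuous paths are allowed, cell decomposition settles motion planning among semi-algebraic obstacles in every dimension~\cite{schwartz}. In view of the Weierstrass Approximation Theorem, one might expect polynomial paths to behave in the same way. Our results show that they do not. In three dimensions, no computable function of the problem data bounds the degree, or the number of segments, that a solution may need. The obstruction is \emph{sliding}, by which we mean that the path stays on the zero set of a defining polynomial for an interval of time. Synthesis of non-sliding paths is decidable in every dimension, and such paths may still touch boundaries.

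The closest undecidability result is due to Denef~\cite{denef}, who showed that polynomial equations over $\R[s]$ have no decision procedure. His method extracts one integer from each polynomial curve on a Pell surface, and spends one such surface on each unknown of a Diophantine equation. It gives undecidable problems about polynomial curves in varieties of high dimension; see \cite[Section 1]{kollar} for later applications. In three dimensions there is room for only one surface, and the curves on the surface we use are indexed by just two integers. The main new step is to show that this suffices. A polynomial curve on the surface crosses a small window in many parallel strands. Suitably curved obstacles test the positions of these strands, and thereby test the fractional parts of prescribed functions of their slope. We then encode a Diophantine equation in finitely many such tests. The encoding builds on the positional coding of Matiyasevich and Robinson~\cite{mr}. Undecidable problems in one unknown appear in \cite{richardson,bracket}, but they allow sines or integer parts to be multiplied and nested, which our tests cannot do.

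Splines need a separate and simpler construction, because they can turn corners. It simulates a one-dimensional piecewise rational map on the rulings of three cylinders. That piecewise non-affine maps of one variable can simulate counter machines is known from \cite{kurganskyy}. A threshold between dimensions two and three also occurs for systems with piecewise constant derivatives~\cite{amp}. There the velocity is prescribed, whereas here it is free.

On the positive side, Fernando and Ueno~\cite[Lemma 3.1]{fu} show that polynomial arcs bridging open semi-algebraic sets can be assembled into one polynomial path; see also \cite[Theorem 1.6]{fernando}. The bridges are hypotheses of that result. We show that their existence is decidable. We also show that the assembled path can be given rational coefficients when its endpoints are off the boundaries, even if its contact points are irrational. This is the form of input that \textsc{PolyTrace} requires.

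\emph{Overview:} Section~\ref{sec:prelim} collects the results we rely on. Section~\ref{sec:problem} formulates the problems and states the classification as Theorem~\ref{thm:main}. Non-sliding paths are treated in Section~\ref{sec:nonsliding}, and the plane in Section~\ref{sec:plane}. Section~\ref{sec:splines} proves undecidability for splines. Section~\ref{sec:poly}, which does not depend on Sections~\ref{sec:nonsliding}--\ref{sec:splines}, proves it for single polynomials. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
The image of $A$ under $f$ is $f[A]$, and the closure of $A$ is $\Cl(A)$. The Euclidean norm is $|\cdot|$, while $\|y\|$ denotes the distance from $y\in\R$ to the nearest integer. The degree of a vector of polynomials is the largest degree of its components. The degree of a Laurent polynomial, or of a Laurent series in $1/s$, is its largest exponent. The formal power series and formal Laurent series over $\R$ are denoted by $\R[[s]]$ and $\R((s))$.

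\subsection{Real algebraic geometry}
The following facts are used throughout; see \cite{bpr,bcr}.
\begin{itemize}
\item The first-order theory of $\R$, with real algebraic constants, has effective quantifier elimination. A non-empty set defined in it contains a computable point with algebraic coordinates. Quantifier-free descriptions of its finitely many connected components are computable.
\item Two quantifier-free formulas that are equivalent over $\R$ are equivalent over every ordered field extension of $\R$.
\item An open semi-algebraic set is a finite union of sets of the form $\{p_1>0,\dots,p_k>0\}$ \cite[Theorem 2.7.2]{bcr}.
\item If $C$ is semi-algebraic and $x\in\Cl(C)$, there is an analytic arc $\gamma$ with $\gamma(0)=x$ and $\gamma(s)\in C$ for small $s>0$ \cite[Proposition 8.1.13]{bcr}.
\end{itemize}

\subsection{Decision problems}
\begin{proposition}[Ax--Kochen, Ershov~\cite{ak,ershov}]\label{prop:ake}
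The first-order theory of the field $\R((s))$, with a predicate for the subring $\R[[s]]$, is decidable.
\end{proposition}
\begin{proposition}[Conway~\cite{conway}]\label{prop:conway}
There exist $m\geq1$ and positive rationals $a_0,\dots,a_{m-1}$ such that $T(\nu):=a_{\nu\bmod m}\,\nu$ maps positive integers to positive integers, and it is undecidable whether the $T$-orbit of a given positive integer contains $1$.
\end{proposition}
\begin{proposition}[Davis--Putnam--Robinson--Matiyasevich~\cite{matiyasevich}]\label{prop:h10}
It is undecidable whether a given non-zero polynomial with integer coefficients, in any number of variables, has an integer zero.
\end{proposition}

\section{Problem formulation}\label{sec:problem}

\subsection{Paths, traces and specifications}
We adopt the setting of \cite{source}. An \emph{environment} in $\R^n$ is a list of non-zero polynomials $g_1,\dots,g_M\in\Q[x_1,\dots,x_n]$. The atomic proposition $\mathtt g_i$ holds at $x$ iff $g_i(x)\leq0$, and the observation $h(x)$ is the set of atomic propositions that hold at $x$. Specifications are generated by
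$$\varphi::=\mathtt g_i\mid\lnot\varphi\mid\varphi\land\varphi\mid\varphi\until\varphi,$$
with the usual non-strict semantics over infinite words, and the usual abbreviations $\lor$, $\eventually$ and $\always$. Every semi-algebraic set defined over $\Q$ is a Boolean combination of atomic propositions in a computable environment. We therefore use such sets directly in formulas.

\begin{definition}
A \emph{polynomial path} is the restriction to $[0,1]$ of some $\rho\in\R[s]^n$. For $d\in\{1,2,\dots,\infty\}$, a \emph{$d$-spline} is a continuous $r:[0,1]\to\R^n$ made of finitely many polynomial segments of degree at most $d$. A \emph{spline} is an $\infty$-spline.
\end{definition}

\begin{definition}[Trace and satisfaction]
Given a spline $r$, choose $0=s_0<\dots<s_K=1$ such that $h\circ r$ has a constant value $b_k$ on each $(s_{k-1},s_k)$, and let $a_k:=h(r(s_k))$. The word $a_0b_1a_1\cdots b_Ka_K$ is a \emph{trace} of $r$. We write $r\models\varphi$ iff $a_0b_1a_1\cdots b_Ka_K^\omega\models\varphi$.
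\end{definition}
Refining the subdivision only repeats letters, which LTL without next cannot detect. Satisfaction is therefore well defined. It is that of the trajectory which follows $r$ and then rests at $r(1)$.

\begin{problem}[Polynomial synthesis]\label{prob:poly}
Given an environment in $\R^n$ and a specification $\varphi$, determine whether some polynomial path satisfies $\varphi$.
\end{problem}
\begin{problem}[Spline synthesis]\label{prob:spline}
Given an environment in $\R^n$ and a specification $\varphi$, determine whether some $d$-spline satisfies $\varphi$.
\end{problem}

\begin{theorem}\label{thm:main}
Fix $n\geq1$ and $d\in\{1,2,\dots,\infty\}$. Problems~\ref{prob:poly} and~\ref{prob:spline} are both decidable if $n\leq2$, and both undecidable if $n\geq3$.
\end{theorem}
Adding an unused coordinate reduces either problem in dimension $n$ to the same problem in dimension $n+1$. Theorem~\ref{thm:main} therefore follows from Theorem~\ref{thm:plane} for $n=2$, and from Theorems~\ref{thm:spline} and~\ref{thm:poly} for $n=3$.

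\begin{remark}[No computable bounds]
Once both the degree and the number of segments are bounded, every candidate has a trace of computably bounded length. For each word, the existence of a candidate with that trace is a first-order statement about $\R$. Bounded synthesis is thus decidable, and a solution with algebraic coefficients can be found whenever a solution exists. By Theorem~\ref{thm:main}, for $n\geq3$ no computable function of the instance bounds the degree needed in Problem~\ref{prob:poly}, or the number of segments needed in Problem~\ref{prob:spline} with $d$ finite.
\end{remark}

\subsection{Trace graphs}
A \emph{trace graph} has finitely many vertices $C$, each labelled by an observation $h(C)$. It also has a set of initial pairs $(a,C)$, a set of edges $(C,a,C')$ and a set of final pairs $(C,a)$, where $a$ ranges over observations. It \emph{generates} the word
\begin{equation}\label{eq:word}
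a_0\,h(C_1)\,a_1\cdots h(C_K)\,a_K
\end{equation}
whenever $K\geq1$, $(a_0,C_1)$ is initial, $(C_K,a_K)$ is final, and $(C_k,a_k,C_{k+1})$ is an edge for $0<k<K$. It \emph{represents} a class of paths iff every path in the class has a generated trace, and every generated word is a trace of a path in the class.

\begin{lemma}\label{lem:graph}
Given a trace graph that represents a class of paths, it is decidable whether some path in the class satisfies a given specification.
\end{lemma}
\begin{proof}
The generated words, with their last letters repeated forever, form the language of a computable B\"uchi automaton. Intersect it with an automaton for the specification~\cite{vw}, and test for emptiness.
\end{proof}

\section{Synthesis without sliding}\label{sec:nonsliding}
In this section $n$ is arbitrary, and the $g_i$ may have real algebraic coefficients. Let $G:=\prod_ig_i$ and $Z:=G^{-1}\{0\}$. The connected components of $\R^n\setminus Z$ are called \emph{chambers}. Each chamber $C$ is open, and $h$ takes a constant value $h(C)$ on it.

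\begin{definition}
A spline $r$ is \emph{non-sliding} iff $r(s)\in Z$ for only finitely many $s$.
\end{definition}

\subsection{Deciding the existence of bridges}
\begin{definition}
Let $C,C'$ be chambers and $a$ an observation. A \emph{bridge} for $(C,a,C')$ is some $\gamma\in\R[s]^n$ such that $\gamma(s)\in C$ for small $s<0$, $h(\gamma(0))=a$, and $\gamma(s)\in C'$ for small $s>0$.
\end{definition}
Adjacency does not imply the existence of a bridge. The sectors $\{2|y|<x\}$ and $\{2|x|<y\}$ share a vertex, but have no bridge, because the two halves of a polynomial arc have the same tangent line. Moreover, the definition does not bound the degree of $\gamma$, so quantifier elimination over $\R$ does not apply directly. We pass to power series instead.

The field $\R((s))$ has two orderings $<_+$ and $<_-$, in which $s$ is positive and negative, respectively. A non-zero $f$ is positive under $<_\pm$ iff either $f$ or $\pm sf$ is a square. This depends only on the lowest-order term of $f$. For $\gamma\in\R[[s]]^n$, write $\gamma\in_\pm C$ iff a quantifier-free description of $C$ holds at $\gamma$ under $<_\pm$. The choice of description is immaterial. If $\gamma$ converges, then $\gamma\in_\pm C$ iff $\gamma(\pm s)\in C$ for small $s>0$.

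\begin{lemma}\label{lem:truncate}
If $C$ is a chamber and $\gamma\in_\pm C$, then the same holds for every truncation of $\gamma$ of sufficiently high order.
\end{lemma}
\begin{proof}
Describe $C$ as a finite union of sets given by strict inequalities. If $p\circ\gamma\neq0$ for a polynomial $p$, then its lowest-order term is unchanged when $\gamma$ is truncated at a sufficiently high order.
\end{proof}

\begin{lemma}[Bridge Lemma]\label{lem:bridge}
It is decidable whether $(C,a,C')$ has a bridge.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:truncate}, a bridge exists iff some $\gamma\in\R[[s]]^n$ satisfies $\gamma\in_-C$, $\gamma\in_+C'$ and $h(\gamma(0))=a$. Both orderings are first-order definable from $s$. Also, $g_i(\gamma(0))>0$ iff $g_i\circ\gamma$ is the square of a unit of $\R[[s]]$. Real algebraic constants are definable, because the roots in $\R((s))$ of a non-zero rational polynomial are real, and they are ordered by testing whether differences are squares.

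Finally, $s$ can be replaced by an existentially quantified generator of the maximal ideal of $\R[[s]]$. Indeed, substituting any such generator for $s$ is an automorphism of $\R((s))$ that fixes $\R$ and preserves $\R[[s]]$. Proposition~\ref{prop:ake} decides the resulting sentence.
\end{proof}

\subsection{Assembling a polynomial path}
The \emph{bridge graph} has the chambers as vertices, and the triples that have a bridge as edges. A pair $(a,C)$ is initial iff some $(C',a,C)$ is an edge, and $(C,a)$ is final iff some $(C,a,C')$ is an edge. The first assertion below is essentially \cite[Lemma 3.1]{fu}. We give a proof that also yields the second.

\begin{lemma}\label{lem:assemble}
Every word \eqref{eq:word} generated by the bridge graph is a trace of a non-sliding polynomial path. If $a_0=h(C_1)$ and $a_K=h(C_K)$, then the path can be chosen with rational coefficients.
\end{lemma}
\begin{proof}
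Choose bridges $\gamma_0,\dots,\gamma_K$ that witness the initial pair, the edges and the final pair. Choose times $0=s_0<\dots<s_K=1$. Since chambers are path connected, there is a continuous $f:[0,1]\to\R^n$ that equals $\gamma_k(s-s_k)$ near each $s_k$, and maps each $(s_{k-1},s_k)$ into $C_k$. Let $m\geq1$ bound the orders of vanishing at $0$ of the non-zero polynomials $G\circ\gamma_k$, and let $W(s):=\prod_k(s-s_k)^m$. There is then some $c>0$ such that
\begin{equation}\label{eq:margin}
|G(f(s))|\geq c\,|W(s)|\quad\text{for all }s\in[0,1].
\end{equation}
By the Chinese Remainder Theorem, some $H\in\R[s]^n$ satisfies
\begin{equation}\label{eq:hermite}
H(s)\equiv\gamma_k(s-s_k)\pmod{(s-s_k)^m}
\end{equation}
for each $k$. Thus $(f-H)/W$ extends continuously to $[0,1]$. Approximate it uniformly within $\varepsilon$ by some $R\in\Q[s]^n$, and let $r:=H+WR$. Then $|r-f|\leq\varepsilon|W|$, and in particular $r(s_k)=\gamma_k(0)$. Since $G$ is Lipschitz on bounded sets, \eqref{eq:margin} implies, for small $\varepsilon$, that $G$ has no zero on the segment from $f(s)$ to $r(s)$ whenever $W(s)\neq0$. These two points then lie in the same chamber, which proves the first assertion.

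For the second, take $\gamma_0$ and $\gamma_K$ to be constant arcs in $C_1$ and $C_K$. The bridges of bounded degree for a given triple form a semi-algebraic set defined over the real algebraic numbers. We may therefore take the coefficients of $\gamma_1,\dots,\gamma_{K-1}$ in one number field $\mathbb F=\Q(\vartheta)\subset\R$. For $0<k<K$, let $s_k:=N\vartheta+c_k$, where $N$ is a large integer and the $c_k\in\Q$ are chosen to make $0<s_1<\dots<s_{K-1}<1$. Every other conjugate of $s_k$ is at distance more than $1$ from it. Hence $s_k$ is the only root in $[0,1]$ of its minimal polynomial $\mu_k\in\Q[s]$, and the $\mu_k$ are pairwise coprime.

The natural map $\Q[s]\to\mathbb F[s]/((s-s_k)^m)$ has kernel $(\mu_k^m)$. It is surjective, because its image and its codomain both have dimension $m[\mathbb F:\Q]$ over $\Q$. The Chinese Remainder Theorem therefore gives $H\in\Q[s]^n$ satisfying \eqref{eq:hermite} for $0<k<K$. Now take $W:=\prod_{0<k<K}\mu_k^m$. Inequality \eqref{eq:margin} still holds for some $c>0$, since $G\circ f$ is non-zero at $0$ and $1$. The preceding argument yields $r=H+WR\in\Q[s]^n$.
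\end{proof}

\subsection{Non-sliding splines}\label{sec:access}
A spline can place a knot at each contact, so it only needs one-sided arcs. Fix $d$. The \emph{access set} $\Acc(C)$ of a chamber consists of all $\gamma(0)$, where $\gamma\in\R[s]^n$ has degree at most $d$ and $\gamma\in_+C$. For finite $d$ this is a first-order definition. For $d=\infty$, curve selection and Lemma~\ref{lem:truncate} give $\Acc(C)=\Cl(C)$. In either case $\Acc(C)$ is a computable semi-algebraic set.

The \emph{access graph} has the chambers as vertices. The triple $(C,a,C')$ is an edge iff $\Acc(C)\cap\Acc(C')$ contains a point with observation $a$. The pairs $(a,C)$ and $(C,a)$ are initial and final, respectively, iff $\Acc(C)$ contains such a point.

\begin{theorem}\label{thm:nonsliding}
Given an environment of any dimension, a specification $\varphi$ and $d\in\{1,2,\dots,\infty\}$, it is decidable
\begin{enumerate}[label={\roman*)}]
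\item whether some non-sliding polynomial path satisfies $\varphi$;
\item whether some non-sliding $d$-spline satisfies $\varphi$.
\end{enumerate}
If there is a path as in i) with both endpoints outside $Z$, then a path as in i) with rational coefficients exists and can be computed.
\end{theorem}
No robustness margin is assumed here. The specification may demand tangential contact, or passage through a single point common to several boundaries.
\begin{proof}
Subdivide a non-sliding polynomial path $\rho$ at $0$, $1$ and the intermediate zeros of $G\circ\rho$. The arcs $s\mapsto\rho(s_k+s)$ are bridges, including those at the two ends, so the resulting trace is generated by the bridge graph. By Lemma~\ref{lem:assemble}, this graph represents the non-sliding polynomial paths. Lemmas~\ref{lem:bridge} and~\ref{lem:graph} give i). If the endpoints lie outside $Z$, the second assertion of Lemma~\ref{lem:assemble} applies. A rational solution is then found by enumeration, since each candidate can be checked exactly.

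Any two points of $\Acc(C)$ are the endpoints of a $d$-spline that maps $(0,1)$ into $C$: follow the two arcs a short way into $C$, and join them by a polygonal path in this connected open set. Concatenating such splines realises every word generated by the access graph. Conversely, subdivide a non-sliding $d$-spline at its knots and its visits to $Z$. Each open piece lies in some chamber $C$, and its endpoints lie in $\Acc(C)$. The access graph thus represents the non-sliding $d$-splines, which gives ii).
\end{proof}

\section{Synthesis in the plane}\label{sec:plane}
In the plane, there are only finitely many curves along which a path can slide.

\begin{lemma}\label{lem:curves}
Given an environment in $\R^2$, one can compute non-constant $\pi_1,\dots,\pi_J\in\R[s]^2$, with algebraic coefficients, such that every non-constant $\rho\in\R[s]^2$ with $G\circ\rho=0$ equals $\pi_j\circ u$ for some $j$ and some $u\in\R[s]$.
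\end{lemma}
\begin{proof}
The polynomials that vanish on $\rho$ form an ideal generated by an irreducible factor $f$ of $G$ over $\R$. By the polynomial form of L\"uroth's theorem~\cite[Chapter 1]{schinzel}, a field between $\R$ and $\R(s)$ that contains a non-constant polynomial is generated by a polynomial. Hence $\R(\rho_1,\rho_2)=\R(u)$ with $u\in\R[s]$, and $\rho=\pi\circ u$ for a birational parametrisation $\pi$ of the curve $f=0$. Since $u$ maps $\CC$ onto $\CC$, the map $\pi$ has no finite pole, and so is polynomial. Counting complex intersections with a generic line gives $\deg\pi=\deg f$.

The same decomposition shows that every polynomial parametrisation of $f=0$ of degree exactly $\deg f$ is birational. Any two of them differ by a real M\"obius transformation fixing $\infty$, that is, by an affine substitution. It therefore suffices to factor $G$ over the real algebraic numbers, and for each factor $f$ to compute one solution of $f\circ\pi=0$, $\deg\pi=\deg f$, if there is one.
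\end{proof}

\begin{theorem}\label{thm:plane}
For $n=2$, Problem~\ref{prob:poly} is decidable, and so is Problem~\ref{prob:spline} for every $d$.
\end{theorem}
\begin{proof}
Constant paths are checked by listing the values of $h$. A non-constant polynomial path is either non-sliding, or equals $\pi_j\circ u$ with $u$ non-constant. Theorem~\ref{thm:nonsliding} handles the first case. For the second, consider the environment in $\R$ formed by the non-zero polynomials $g_i\circ\pi_j$, and replace the remaining atomic propositions by true. Then $\pi_j\circ u\models\varphi$ iff $u$ solves this one-dimensional instance. Every non-constant $u$ is non-sliding there, so Theorem~\ref{thm:nonsliding} applies again.

For splines, enlarge the access graph. For each $\pi_j$ of degree at most $d$, and each chamber $I\subset\R$ of its one-dimensional environment, add a vertex $(j,I)$. Its label is the constant value of $h\circ\pi_j$ on $I$, and its access set is $\pi_j[\Cl(I)]$. Define edges, initial pairs and final pairs from the access sets as in Section~\ref{sec:access}.

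Any two points of $\pi_j[\Cl(I)]$ are joined by $\pi_j\circ u$, where $u$ is piecewise linear and maps $(0,1)$ into $I$. Every generated word is therefore a trace of a $d$-spline. Conversely, take a non-constant $d$-spline and delete its constant segments, which does not affect satisfaction. Each remaining segment is non-sliding, or has the form $\pi_j\circ u$ with $u$ non-constant and $\deg\pi_j\leq d$. After finitely many subdivisions, each open piece belongs to one vertex and has its endpoints in the access set of that vertex. The enlarged graph thus accounts for all non-constant $d$-splines, and Lemma~\ref{lem:graph} applies.
\end{proof}

\section{Splines in three dimensions}\label{sec:splines}
A hyperbola contains no non-constant polynomial arc. A spline on a hyperbolic cylinder must therefore follow a ruling, and so it retains a real number exactly. We first express Conway's iteration using hyperbolas only.

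\begin{lemma}\label{lem:map}
There exist $b>0$, a compact set $D\subset[0,b]$, a map $F:D\to[0,b]$ and a rational fixed point $v_*$ of $F$, all semi-algebraic over $\Q$, such that:
\begin{enumerate}[label={\roman*)}]
\item $D$ is the disjoint union of $\{v_*\}$ and finitely many closed intervals;
\item on each interval, $F$ agrees with a rational function that has a finite pole and whose graph is a hyperbola;
\item it is undecidable whether a given rational $v\in D$ satisfies $F^k(v)=v_*$ for some $k\geq0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $m$, $a_j$ and $T$ from Proposition~\ref{prop:conway}. Choose an integer $\kappa\geq2$ with $\kappa^2+1\neq a_j$ for all $j$, and let $\lambda:=\kappa+1/\kappa$. Consider a machine with states $S,L_0,\dots,L_{m-1}$ and a register $\nu\in[0,\infty]$, where $1/0=\infty$ and $1/\infty=0$. Use the local coordinate $w:=1/(\nu+\kappa)$ in state $S$, and $w:=1/(\nu+\lambda)$ in the other states. The rules, and their effect on the local coordinate, are
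\begin{align*}
(S,\nu)&\mapsto(L_0,\ \nu+1/\nu) &&\text{if }\nu\geq2, & w&\mapsto\frac{w(1-\kappa w)}{1-(\kappa-1/\kappa)w},\\
(L_j,\nu)&\mapsto(L_{(j+1)\bmod m},\ \nu-1) &&\text{if }\nu\geq1, & w&\mapsto\frac{w}{1-w},\\
(L_j,\nu)&\mapsto(S,\ a_j/\nu) &&\text{if }\nu\leq\tfrac12, & w&\mapsto\frac{1-\lambda w}{\kappa+(a_j-\kappa^2-1)w},
\end{align*}
together with $(S,1)\mapsto(S,1)$. Encode a configuration by $w$ in state $S$, and by $j+1+w$ in state $L_j$. Since $0\leq w\leq\frac12$, this is an injection into $[0,b]$, where $b:=m+1$. Let $F$ be the induced map, and $v_*$ the code of $(S,1)$. Clause i) is immediate. Each displayed denominator has degree one and is coprime to its numerator, which gives ii).

From $(S,\nu)$, with $\nu\geq2$ an integer, the machine moves to $(L_0,\nu+1/\nu)$. After $\nu$ decrements it reaches $(L_{\nu\bmod m},1/\nu)$, and then $(S,T(\nu))$. It therefore reaches $(S,1)$ iff the $T$-orbit of $\nu$ contains $1$, which gives iii).
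\end{proof}

\begin{theorem}\label{thm:spline}
There exist a compact set $X\subset\R^3$, described by rational polynomials of degree at most two, and a rational point $x_*\in X$, with the following properties. It is undecidable whether a given rational point of $X$ is joined to $x_*$ by a spline in $X$. Whenever such a spline exists, a polygonal one does.
\end{theorem}
Problem~\ref{prob:spline} is thus undecidable for $n=3$ and every $d$, even for the reach-avoid specifications $\{x_0\}\land\always X\land\eventually\{x_*\}$.
\begin{proof}
Let $X:=X_1\cup X_2\cup X_3$, where $X_1,X_2,X_3$ are the subsets of $[0,b]^3$ given by
$$y=F(x),\qquad z=F(y),\qquad x=F(z),$$
respectively. Assign the \emph{value} $x$ to a point of $X_1$, the value $y$ to a point of $X_2$, and the value $z$ to a point of $X_3$. Call $v$ \emph{halting} iff $F^k(v)=v_*$ for some $k\geq0$. Since $v_*$ is fixed, $v\in D$ is halting iff $F(v)$ is. If a point lies in two of the $X_i$, then one of its two values is the image of the other under $F$. Whether a point of $X$ has a halting value is therefore well defined.

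Each $X_i$ is a finite union of closed semi-algebraic patches, one for each component of $D$. A spline in $X$ can be subdivided so that each closed piece is polynomial and lies in one patch. Consider a piece in a patch of $X_1$ over an interval. There $y(s)=R(x(s))$ identically, where the rational function $R$ has a finite pole. If the polynomial $x$ were non-constant, it would attain that pole at some $s\in\CC$, and $y$ could not be a polynomial. Hence the value $x$ is constant. This is trivially true over $\{v_*\}$, and the same reasoning applies to $X_2$ and $X_3$. Every point joined by a spline to $x_*:=(v_*,v_*,v_*)$ thus has a halting value.

Conversely, suppose $(v_0,v_1,z)\in X_1$ with $v_0$ halting, and let $v_k:=F^k(v_0)$. The polygonal path
$$(v_0,v_1,z)\to(v_0,v_1,v_2)\to(v_3,v_1,v_2)\to(v_3,v_4,v_2)\to\cdots$$
has its segments in $X_1,X_2,X_3,X_1,\dots$, and reaches $x_*$ in finitely many steps. Points of $X_2$ and $X_3$ are treated symmetrically. Applying Lemma~\ref{lem:map} to the starting points $(v,F(v),0)$ completes the proof.
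\end{proof}

\begin{remark}
A polygonal path can be traversed by a $C^{d-1}$ spline of degree $d$ that slows to rest at each corner. The result therefore also holds for $C^2$ cubic splines, for example.
\end{remark}

\section{Polynomial paths in three dimensions}\label{sec:poly}
Throughout this section, $P=\sum_\nu P_\nu w^\nu\in\Z[w_1,\dots,w_k]$ is non-zero, with $k\geq1$. We construct a specification that some polynomial path satisfies iff $P$ has an integer zero. The estimates below come from polynomial expansions and from Taylor's theorem for explicit functions. Their implied constants, and the thresholds behind `sufficiently large' and `sufficiently small', are computable from $P$. The only exceptions are the arguments that start from a given zero of $P$, where no computability is needed.

\subsection{Diophantine equations as conditions on one real number}\label{sec:arith}
Let $d\geq\max\{1,\deg P\}$ be an integer, and define
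$$\ell:=d+2,\qquad b_0:=-2,\qquad b_i:=\ell(d+1)^{i-1}\quad(1\leq i\leq k),\qquad H:=b_k+1.$$
For a multi-index $\nu$, write $|\nu|:=\sum_i\nu_i$, $\nu!:=\prod_i\nu_i!$ and $b\cdot\nu:=\sum_{i\geq1}b_i\nu_i$. Define
\begin{align*}
Q_i(B,N)&:=NB^{-b_i}, & e_i&:=b_i-b_{i-1}-1\quad(1\leq i\leq k),\\
Q_{k+1}(B,N)&:=B^{-\ell}(1+N)^d\sum_\nu\nu!\,(d-|\nu|)!\,P_\nu B^{-b\cdot\nu}, & e_{k+1}&:=\ell+1.
\end{align*}
Note that $1\leq e_i\leq H$. As in \cite{mr}, the unknowns of $P$ will be widely spaced digits of $N$ in base $B$.

\begin{lemma}\label{lem:digits}
The following hold, with $i$ ranging over $1,\dots,k+1$.
\begin{enumerate}[label={\roman*)}]
\item If $w\in\Z^k$ is a zero of $P$ and $N=\sum_{j=1}^kw_jB^{b_j}$, then $N=O(B^{H-1})$ and $\|Q_i(B,N)\|=O(B^{-e_i-1})$ as the integer $B$ tends to infinity.
\item Given $c\geq1$, one can compute $B_0$ with the following property. If integers $B\geq B_0$ and $N$ satisfy $|N|\leq cB^H$ and $\|Q_i(B,N)\|\leq cB^{-e_i}$ for all $i$, then $P$ has an integer zero.
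\end{enumerate}
\end{lemma}
\begin{proof}
Suppose $N=\sum_jw_jB^{b_j}$ with integers $w_j=O(B)$. By the multinomial theorem,
$$Q_{k+1}(B,N)=\sum_{|\mu|,|\nu|\leq d}\frac{d!}{\mu!\,(d-|\mu|)!}\,\nu!\,(d-|\nu|)!\,P_\nu\,w^\mu B^{\,b\cdot(\mu-\nu)-\ell}.$$
Each $b\cdot(\mu-\nu)$ is a multiple of $\ell$. By uniqueness of expansions in base $d+1$, it vanishes only when $\mu=\nu$. The terms where it is positive are integers, and those where it is negative are $O(B^{d-2\ell})$. Hence
\begin{equation}\label{eq:digit}
Q_{k+1}(B,N)\equiv d!\,P(w)B^{-\ell}+O(B^{-\ell-2})\pmod1.
\end{equation}
This proves i) for $Q_{k+1}$. For fixed $w$, we also have $Q_1\in\Z$ and $\|Q_i\|=O(B^{b_{i-1}-b_i})$ for $2\leq i\leq k$, which proves the rest of i).

For ii), let $N_i$ be a multiple of $B^{b_i}$ nearest to $N$ for $1\leq i\leq k$, and let $N_{k+1}:=0$. The hypotheses give $|N-N_i|\leq cB^{b_{i-1}+1}$ for $1\leq i\leq k+1$. In particular, $N_1=N$ once $B>c$. The integers $w_i:=(N_i-N_{i+1})B^{-b_i}$ then satisfy $|w_i|\leq2cB$ and $N=\sum_iw_iB^{b_i}$, so \eqref{eq:digit} applies. If $P(w)\neq0$, then
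$$B^{-\ell}\leq|d!\,P(w)B^{-\ell}|=O(B^{-2}).$$
For large $B$ this gives $\|Q_{k+1}\|\geq\frac12B^{-\ell}>cB^{-\ell-1}$, a contradiction.
\end{proof}

The next step stores both integers in the single real number $(B^D+N)^{1/D}$, for a suitable $D$.

\begin{lemma}[Encoding Lemma]\label{lem:encoding}
From $P$ one can compute $t_0>0$, positive integers $e_1,\dots,e_m$, and Laurent polynomials $f_1,\dots,f_m\in\Q[t,t^{-1}]$ with positive degrees and positive leading coefficients, such that:
\begin{enumerate}[label={\roman*)}]
\item if $P$ has an integer zero, then along some sequence of reals $t\to\infty$, $\|f_i(t)\|=o(t^{-e_i})$ for all $i$;
\item if some real $t\geq t_0$ satisfies $\|f_i(t)\|\leq2t^{-e_i}$ for all $i$, then $P$ has an integer zero.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $D:=(d+2)H+1$. Each $Q_i$ is an integer combination of monomials $N^jB^{-v}$ with $0\leq j\leq d$ and $0<v<D$. For such $j$ and $v$, the rational number $\beta_{jv}:=\binom{j-v/D}{j}$ is non-zero. For $i\leq k+1$, keep $e_i$ as above, and obtain $f_i$ from $Q_i$ by replacing each monomial $N^jB^{-v}$ with $t^{jD-v}/\beta_{jv}$. Distinct monomials receive distinct exponents, and each $Q_i$ involves $N$, so $f_i$ has positive degree. Let $R\geq1$ be a common denominator of all the numbers $\binom{j-v/D}{l}/\beta_{jv}$ with $0\leq l<j$. Put $m:=k+3$ and
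$$f_{k+2}:=t/R,\quad e_{k+2}:=D-H-1,\qquad f_{k+3}:=t^D,\quad e_{k+3}:=dD.$$

Suppose $B$ is a large multiple of $R$, and $N=O(B^H)$ is an integer. With $\hat t:=(B^D+N)^{1/D}$, the binomial series gives
$$\hat t^{\,jD-v}=\sum_{l\geq0}\binom{j-v/D}{l}N^lB^{(j-l)D-v}.$$
After division by $\beta_{jv}$, the terms with $l<j$ are integers, because they contain a positive power of $B$. The term with $l=j$ becomes $N^jB^{-v}$. The remaining terms sum to $O(B^{(d+1)H-D})=O(B^{-H-1})$. Therefore
\begin{equation}\label{eq:simulate}
f_i(\hat t)\equiv Q_i(B,N)+O(B^{-H-1})\pmod1\qquad(i\leq k+1).
\end{equation}

For i), take $N$ as in Lemma~\ref{lem:digits}~i), let $B\to\infty$ through multiples of $R$, and set $t:=\hat t$. The bounds for $i\leq k+1$ follow from \eqref{eq:simulate}, since $e_i\leq H$. Moreover, $t-B=O(|N|B^{1-D})=O(B^{H-D})$ and $t^D\in\Z$, which give the last two bounds.

For ii), the condition on $f_{k+2}$ yields a multiple $B$ of $R$ with $t-B=O(t^{H+1-D})$. Thus $t^D-B^D=O(B^H)$. The condition on $f_{k+3}$ then yields an integer $N=O(B^H)$ such that $|t^D-\hat t^{\,D}|\leq2t^{-dD}$. Applying the Mean Value Theorem to $y\mapsto y^{j-v/D}$ gives $t^{jD-v}-\hat t^{\,jD-v}=O(t^{-D})$ for $j\leq d$. By \eqref{eq:simulate}, $\|Q_i(B,N)\|=O(B^{-e_i})$ for all $i\leq k+1$. Lemma~\ref{lem:digits}~ii) applies once $t_0$ is sufficiently large.

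Finally, changing the sign of $f_i$ does not affect $\|f_i(t)\|$, so all leading coefficients can be made positive.
\end{proof}

\subsection{Polynomial paths on the Cayley cubic}\label{sec:cayley}
Consider the surface
$$\Sigma:=\{(x,y,z)\in[-1,1]^3\mid x^2+y^2+z^2-2xyz=1\},$$
which bounds the convex body of $3\times3$ correlation matrices. Its equation can be written as
\begin{equation}\label{eq:cayley}
(z-xy)^2=(1-x^2)(1-y^2).
\end{equation}
It follows that $\Sigma$ is the image of $\R^2$ under
$$\Phi(\xi,\eta):=\big(\sin\xi,\ \sin\eta,\ \cos(\xi-\eta)\big).$$
The point $\Phi(\xi,\eta)$ determines $\sin\xi$, $\sin\eta$ and $\cos\xi\cos\eta$. The fibres of $\Phi$ are therefore the orbits of the group generated by the translations in $2\pi\Z^2$ and the half-turn $(\xi,\eta)\mapsto(\pi-\xi,\pi-\eta)$. We call the elements of this group \emph{symmetries}.

The next proof adapts Abel's classical argument for the polynomial Pell equation; see \cite[Section 4]{kollar}.

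\begin{lemma}\label{lem:rigid}
Every polynomial path in $\Sigma$ lies in $\Phi[\mathcal L]$, for some line $\mathcal L\subset\R^2$ with a rational direction vector.
\end{lemma}
\begin{proof}
Let $x,y,z\in\R[s]$ be the components of the path. If $x=\sin\xi_0$ is constant, take $\mathcal L=\{\xi_0\}\times\R$, and similarly if $y$ is constant. Otherwise, \eqref{eq:cayley} and unique factorisation give $\Delta,A_1,A_2\in\CC[s]$, with $\Delta$ monic and square-free, such that
$$1-x^2=\Delta A_1^2,\qquad1-y^2=\Delta A_2^2,\qquad z-xy=\Delta A_1A_2.$$
The degree of $\Delta$ is even. It is positive, since otherwise $(A_1+\mathrm ix)(A_1-\mathrm ix)=1$ would make $x$ constant. We may thus regard $\mathcal R:=\CC[s]\oplus\CC[s]\sqrt\Delta$ as a subring of $\CC((1/s))$.

Every unit $U=u_1+u_2\sqrt\Delta$ of $\mathcal R$ of degree zero is constant. Indeed, with $\bar U:=u_1-u_2\sqrt\Delta$, the product $U\bar U$ is a unit of $\CC[s]$, so $\bar U$ also has degree zero. Then $2u_2\sqrt\Delta=U-\bar U$ has no term of positive degree, which forces $u_2=0$ and $u_1\in\CC$.

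Now $X:=A_1\sqrt\Delta+\mathrm ix$ is a unit, with inverse $A_1\sqrt\Delta-\mathrm ix$, and likewise for $Y:=A_2\sqrt\Delta+\mathrm iy$. Neither is constant, so both have non-zero degree. Choose coprime integers $p,q$ with $p\deg X=q\deg Y$. Then $X^pY^{-q}$ is a constant $c$.

Evaluate at any $s\in[0,1]$, using either square root of $\Delta(s)$. The values of $A_1\sqrt\Delta$ and $A_2\sqrt\Delta$ are real, because their squares are non-negative. Hence $X$ and $Y$ take values $e^{\mathrm i\xi}$ and $e^{\mathrm i\eta}$ with $\xi,\eta\in\R$, and $(x,y,z)(s)=\Phi(\xi,\eta)$. These angles satisfy $e^{\mathrm i(p\xi-q\eta)}=c$. Since $p$ and $q$ are coprime, the solutions of this equation form a single line of direction $(q,p)$, modulo $2\pi\Z^2$.
\end{proof}

Let $o:=\Phi(0,0)=(0,0,1)$, $n_+:=(1,1,1)$ and $n_-:=(-1,-1,1)$. Call a pair of integers $(p,q)$ \emph{admissible} iff they are coprime, $q>0$ and $p\equiv q\pmod4$. Both are then odd. For such a pair, let
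$$\lambda(\tau):=\Phi(q\tau,p\tau),\qquad\Lambda_{p,q}:=\lambda[\R].$$
By the description of the fibres, $\lambda(\tau)=\lambda(\tau')$ iff $\tau'\equiv\tau$ or $\tau'\equiv\pi-\tau$ modulo $2\pi$. Thus $\Lambda_{p,q}$ is a simple arc, parametrised by $\tau\in[-\frac\pi2,\frac\pi2]$, and its endpoints are $n_+$ and $n_-$. Since $p$ and $q$ are odd, the Chebyshev identities express each component of $\lambda$ as an integer polynomial in $\sin\tau$. Substituting $\sin\tau=2s-1$ gives a polynomial path $r_{p,q}$, with integer coefficients, that traverses $\Lambda_{p,q}$ once.

\begin{corollary}\label{cor:arc}
If a polynomial path in $\Sigma$ visits $o$, $n_+$ and $n_-$, then its image is $\Lambda_{p,q}$ for an admissible pair $(p,q)$.
\end{corollary}
\begin{proof}
After applying a symmetry, the line of Lemma~\ref{lem:rigid} passes through the origin. Write it as $q\eta=p\xi$, with $p,q$ coprime and $q\geq0$. It meets the fibre over $n_+$, which is $(\frac\pi2,\frac\pi2)+2\pi\Z^2$. Hence $p\equiv q\pmod4$, so $q$ is odd and $(p,q)$ is admissible. The image of the path is a connected subset of the arc $\Lambda_{p,q}$ that contains both endpoints.
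\end{proof}

Define the \emph{window} and its two vertical sides by
$$W:=\{(x,y,z)\in\Sigma\mid|x|\leq\tfrac12,\ |y|\leq\tfrac12,\ z>xy\},\qquad W_\pm:=W\cap\{x=\pm\tfrac12\}.$$
The map $\Phi$ is a homeomorphism from $[-\frac\pi6,\frac\pi6]^2$ onto $W$, and we use $(\xi,\eta)$ as coordinates there. The preimage of $\Lambda_{p,q}$ under $\Phi$ is $\{q\eta-p\xi\in2\pi\Z\}$. The arc therefore meets the window in the lines
\begin{equation}\label{eq:strands}
\eta=\alpha\xi+c,\quad c\in\delta\Z,\qquad\text{where }\alpha:=\frac pq,\quad\delta:=\frac{2\pi}q.
\end{equation}
The non-empty intersections of these lines with $W$ are called \emph{strands}. They are disjoint compact segments, finite in number. A strand is \emph{full} iff it meets both $W_-$ and $W_+$, and the number $c$ is its \emph{intercept}.

\subsection{Measuring intercepts in LTL}\label{sec:gauges}
For semi-algebraic sets $\Gamma,\Gamma'\subset W$, let $V:=W\setminus\Gamma'$ and
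$$\cross(\Gamma,\Gamma'):=\bigvee_{\pm}\eventually\Big(W_\pm\land\Big(V\until\big(V\land\Gamma\land(V\until(V\land W_\mp))\big)\Big)\Big).$$

\begin{lemma}\label{lem:cross}
A spline with image $\Lambda_{p,q}$ satisfies $\cross(\Gamma,\Gamma')$ iff some full strand meets $\Gamma$ and misses $\Gamma'$.
\end{lemma}
\begin{proof}
The formula holds iff, over some closed time interval, the path stays in $V$, meets $\Gamma$, and moves from one vertical side to the other. The image of such an interval is connected, so it lies in one strand. It contains both ends of that strand, and hence all of it.

Conversely, a full strand is a subarc of the simple arc $\Lambda_{p,q}$, and the path visits both of its ends. Take a closest pair of times at which the two ends are visited. Between those times, the image of the path is exactly the strand.
\end{proof}

Let $\Gamma_*:=W\cap\{x=0,\ y\leq0\}$. A full strand meets $\Gamma_*$ iff its intercept is at most $0$. The next result replaces this threshold by a prescribed function of the slope, using the envelope of a family of lines.

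\begin{lemma}[Gauge Lemma]\label{lem:gauge}
Let $F\in\Q[a]$ have lowest-order term $c_0a^j$, where $c_0>0$, and let $L$ be an integer with $2\leq j<L$. One can compute a semi-algebraic set $\Gamma\subset W$, defined over $\Q$, with the following property. For every sufficiently small $\alpha>0$, there is a number
$$\theta(\alpha)=F(\alpha)+O(\alpha^L)$$
such that a full strand of slope $\alpha$ meets $\Gamma$ iff its intercept is at most $\theta(\alpha)$. The constants are computable from $F$ and $L$.
\end{lemma}
\begin{proof}
Let $S$ be the Taylor polynomial of the sine of order $L$. For small $a\geq0$, let $\gamma(a)$ be the point of $W$ with
$$x=S(-F'(a)),\qquad y=S(F(a)-aF'(a)).$$
Both arguments of $S$ are $O(a)$, and $\arcsin S(u)=u+O(|u|^L)$. The coordinates of $\gamma(a)$ are therefore $\xi=-F'(a)+O(a^L)$ and $\eta=F(a)-aF'(a)+O(a^L)$. Uniformly in $\alpha\in(0,1]$, the line of slope $\alpha$ through $\gamma(a)$ has intercept
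\begin{equation}\label{eq:intercept}
I_\alpha(a)=F(a)+(\alpha-a)F'(a)+O(a^L).
\end{equation}
The lowest-order term of $F(a)-\frac34aF'(a)$ is $c_0(1-\frac34j)a^j$, whose coefficient is negative. Since $j<L$, we can compute a rational $a_0\in(0,1]$ such that, on $[0,a_0]$, the arc $\gamma$ is defined, $F$ is increasing and convex, and $\frac34aF'(a)-F(a)$ bounds the error term in \eqref{eq:intercept}. Define
$$\Gamma:=\Gamma_*\cup\gamma\big[[0,a_0]\big],\qquad\theta(\alpha):=\max_{0\leq a\leq a_0}I_\alpha(a).$$
Since $I_\alpha$ is continuous and $I_\alpha(0)=0$, a full strand with intercept $c>0$ meets $\Gamma$ iff $c\leq\theta(\alpha)$. Every full strand with $c\leq0$ meets $\Gamma_*$, and satisfies $c\leq\theta(\alpha)$.

Let $\alpha\leq a_0/4$. For $a\geq4\alpha$ we have $\alpha-a\leq-\frac34a$, so $I_\alpha(a)\leq0$. For $a\leq4\alpha$, convexity gives $I_\alpha(a)\leq F(\alpha)+O(\alpha^L)$. Finally, $I_\alpha(\alpha)=F(\alpha)+O(\alpha^L)$. The estimate for $\theta$ follows.
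\end{proof}

\subsection{The reduction}
\begin{theorem}\label{thm:poly}
From $P$ one can compute an environment in $\R^3$, and a specification $\varphi_P$ that implies $\always\Sigma$, for which the following are equivalent:
\begin{enumerate}[label={\roman*)}]
\item $P$ has an integer zero;
\item some polynomial path satisfies $\varphi_P$;
\item some injective polynomial path with integer coefficients satisfies $\varphi_P$.
\end{enumerate}
In particular, Problem~\ref{prob:poly} is undecidable for $n=3$.
\end{theorem}
The idea is as follows. The real unknown of the Encoding Lemma is the reciprocal slope $t=1/\alpha$. One pair of gauges forces the spacing $\delta$ to be very close to $\alpha^K$, for a fixed $K$. A strand with intercept close to $\alpha^Kf_i(t)$ then exists precisely when $f_i(t)$ is close to an integer. The factor $\pi$ in \eqref{eq:strands} causes no difficulty, because $p$ and $q$ are large enough for rounding errors to be negligible.

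\begin{proof}
Take $f_1,\dots,f_m$, $e_1,\dots,e_m$ and $t_0$ from Lemma~\ref{lem:encoding}. Define
$$E:=1+\max_{1\leq i\leq m}(\deg f_i+e_i),\qquad K:=E+3,\qquad L:=K+E+1,$$
and let $f_0:=1$ and $e_0:=E$. For $0\leq i\leq m$, the two polynomials $a^K(f_i(1/a)\pm a^{e_i})$ satisfy the hypotheses of Lemma~\ref{lem:gauge}. They yield sets $\Gamma_i^\pm$ with thresholds
\begin{equation}\label{eq:thresholds}
\theta_i^\pm=\alpha^K\big(f_i(1/\alpha)\pm\alpha^{e_i}+O(\alpha^{E+1})\big).
\end{equation}
Choose a rational $\alpha_0\in(0,1/t_0]$ small enough that, for $0<\alpha\leq\alpha_0$, Lemma~\ref{lem:gauge} applies, $0<\theta_i^-<\theta_i^+$, and every line of slope $\alpha$ with intercept in $[0,\theta_i^+]$ meets both $W_-$ and $W_+$. One more computable upper bound on $\alpha_0$ is imposed below. With $J:=W_+\cap\{0<y\leq\alpha_0/3\}$, let
\begin{align*}
\varphi_P:={}&\always\Sigma\ \land\ \eventually\{n_+\}\ \land\ \eventually\{n_-\}\ \land\ \eventually\big(\{o\}\land(W\until J)\big)\\
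&\land\ \lnot\cross(\Gamma_0^-,\Gamma_*)\ \land\ \bigwedge_{i=0}^m\cross(\Gamma_i^+,\Gamma_i^-).
\end{align*}
Consider a path with image $\Lambda_{p,q}$ and $0<\alpha\leq\alpha_0$. By Lemmas~\ref{lem:cross} and~\ref{lem:gauge}, it satisfies the second line of $\varphi_P$ iff
\begin{equation}\label{eq:conditions}
\delta>\theta_0^-\qquad\text{and}\qquad\delta\Z\cap(\theta_i^-,\theta_i^+]\neq\emptyset\quad\text{for }0\leq i\leq m.
\end{equation}

ii) $\Rightarrow$ i). By Corollary~\ref{cor:arc}, the image of the path is some $\Lambda_{p,q}$. The path moves from $o$ to $J$ within $W$, so the strand through $o$ meets $J$. Thus $0<\alpha\leq1$ and $\sin(\alpha\pi/6)\leq\alpha_0/3$. Since $\sin u\geq2u/\pi$ on $[0,\frac\pi2]$, it follows that $\alpha\leq\alpha_0$, and so \eqref{eq:conditions} holds.

Some positive multiple of $\delta$ is at most $\theta_0^+$. Hence $\theta_0^-<\delta\leq\theta_0^+$, and \eqref{eq:thresholds} gives $\delta=\alpha^K(1+O(\alpha^E))$. Let $t:=1/\alpha\geq t_0$. For $i\geq1$, choose an integer $k_i$ with $k_i\delta\in(\theta_i^-,\theta_i^+]$. Dividing \eqref{eq:thresholds} by $\delta$,
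$$|k_i-f_i(t)|\leq t^{-e_i}+O(t^{\deg f_i-E})\leq t^{-e_i}+O(t^{-e_i-1}).$$
The implied constants do not depend on $\alpha_0$. We take $\alpha_0$ small enough that the right-hand side is at most $2t^{-e_i}$ for all $t\geq1/\alpha_0$. Lemma~\ref{lem:encoding}~ii) then gives an integer zero of $P$.

i) $\Rightarrow$ iii). Let $t\to\infty$ along the sequence in Lemma~\ref{lem:encoding}~i). Choose $q\equiv1\pmod4$ with $|q-2\pi t^K|\leq2$, and let $\omega$ be its number of distinct prime factors. By inclusion--exclusion, any $\lfloor t\rfloor$ consecutive terms of $1+4\Z$ include at least $\lfloor t\rfloor2^{-\omega}-2^\omega$ that are coprime to $q$. The divisor bound gives $2^\omega=q^{o(1)}=t^{o(1)}$, so this count is eventually positive. There is thus an admissible pair $(p,q)$ with $p=q/t+O(t)$. Since $K=E+3$, its slope and spacing satisfy
$$1/\alpha=t\big(1+O(t^{-E-1})\big),\qquad\delta=\alpha^K\big(1+O(t^{-E-1})\big).$$
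For $0\leq i\leq m$, let $k_i$ be an integer nearest to $f_i(t)$, so that $k_0=1$. Then
$$k_i\delta\alpha^{-K}-f_i(1/\alpha)=k_i-f_i(t)+O(t^{\deg f_i-E-1})=o(\alpha^{e_i}).$$
By \eqref{eq:thresholds}, $k_i\delta\in(\theta_i^-,\theta_i^+]$ for all $i$ once $t$ is large. The case $i=0$ includes $\delta>\theta_0^-$, so \eqref{eq:conditions} holds.

The path $r_{p,q}$ stays in $\Sigma$ and visits $n_+$ and $n_-$. After passing $o$, it follows a strand to the point of $W_+$ with $y=\sin(\alpha\pi/6)$. For large $t$, this point lies in $J$ and $0<\alpha\leq\alpha_0$. Hence $r_{p,q}\models\varphi_P$.

The implication iii) $\Rightarrow$ ii) is trivial, and undecidability follows from Proposition~\ref{prop:h10}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Exact LTL synthesis over semi-algebraic regions has been shown to be decidable precisely in dimensions one and two, both for polynomial paths and for splines. Theorem~\ref{thm:nonsliding} shows that isolated contacts never cause undecidability, because the traces of non-sliding paths are captured by a computable finite graph. In the plane, sliding adds only finitely many curves to the analysis. In three dimensions, the rulings of hyperbolic cylinders allow a spline to carry out a computation, and the polynomial curves on one cubic surface encode every Diophantine equation.

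Several questions remain. We have not bounded the complexity of the decision procedures, and the Bridge Lemma in particular relies on a very general decision method. The specifications of Theorem~\ref{thm:poly} use nested until operators, so they do not settle plain reach-avoid synthesis for a single polynomial in $\R^3$. Finally, the proof of Lemma~\ref{lem:assemble} allows the contact times to be prescribed when real coefficients are permitted. This suggests an extension of the non-sliding results to specifications with bounded temporal operators.

\end{document}
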